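# Any Answer versus the Depth-First Answer in the Reach Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In Han's Reach problem, target vertices of an acyclic graph with $n$ vertices and $m\ge n$ arcs are deleted online. Each of $q$ queries asks for some surviving target reachable from a given vertex. Han's solution returns the first such target in depth-first order and takes $O((m+q)\log n)$ time. We show that the freedom to return any target makes the problem strictly easier.

When the operations are chosen independently of the answers, a Las Vegas algorithm takes $O((m+q)\sqrt{\log n}\,(\log\log n)^{3/2})$ expected time. For arbitrary operations, a deterministic algorithm answers each query in constant time and spends $O(m\log^3 n+n\log^5 n)$ time on everything else. Neither bound is possible for the depth-first answer. On a family of sparse graphs, for $m\le q\le m\log^{O(1)}n$, every zero-error algorithm that returns it makes $\Omega(q\log n/\log\log n)$ expected probes to cells of $O(\log n)$ bits.

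**Keywords:** Algorithms, Reach problem, Union-Split-Find, cell-probe lower bounds.

## 1 Introduction

The Reach problem was introduced by Han [6] as a step in computing blocking flows within the framework of Goldberg and Rao [5]. We are given an acyclic graph with $n$ vertices, $m\ge n$ arcs and a set of targets, which are deleted one at a time. A query names a vertex and asks for a surviving target reachable from it. Maximum flow has since been solved much faster by other methods [2][16], and we study the Reach problem for its own sake.

Deciding whether an answer exists takes $O(m)$ total time, as in Italiano's algorithm [7]. The difficulty is to name one. Han keeps the forest built by depth-first search in a Union-Split-Find structure and answers $q$ queries in $O((m+q)\log n)$ time. Dynamic trees [13] give the same bound.

Call the input *oblivious* if it does not depend on the answers. For such inputs each vertex can instead keep its reachable target of least random rank, following Cohen [4], in $O(m\log n+q)$ expected time. We know of no better bounds. For $q=m$ all of these are $O(m\log n)$.

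Han asks for a faster Union-Split-Find structure, and mentions the $O(\log\log n)$ structures known for related problems. Such a structure would still return one particular target, the first in depth-first order, although the problem accepts any. We ask what this freedom is worth, and obtain the following total times.

| | Depth-first answer | Any answer |
|---|---|---|
| $q=m$, oblivious input | $\Omega(q\log n/\log\log n)$ | $O(q\sqrt{\log n}(\log\log n)^{3/2})$ expected |
| $q=\lceil m\log^5n\rceil$, any input | $\Omega(q\log n/\log\log n)$ | $O(q)$ deterministic |

The lower bounds hold on a family of sparse graphs, for zero-error algorithms in the cell-probe model with $O(\log n)$-bit cells. Thus Han's structure can be improved by at most a factor $O(\log\log n)$, while the problem it was built for can be solved substantially faster.

Our main tool returns the depth-first answer in $O(m(\log\log K)^2+q\log K\log\log K)$ expected time, provided each queried vertex reaches at most $K$ surviving targets. The dependence on $K$ is almost entirely in the query term, so we can afford many copies, each on a random sample of the targets. The structure is a skip list [11] whose pointers are repaired only when needed. Its analysis refines Han's idea of counting ancestor-descendant pairs, with a divide and conquer in the spirit of Seidel and Sharir [12].

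The closest work to our deterministic algorithm is by Bhattacharya, Saranurak and Sukprasert [1]. They keep jobs assigned to machines under adaptive machine deletions, with polylogarithmic amortized reassignment. Their algorithm is randomized and samples from the list of machines available to each job. Here those lists would form the transitive closure, which can have quadratic size. We use multiplicative weights instead (see, for example, [3]).

Our lower bound adapts Pătraşcu's butterfly method [9] and its extension to certificates by Wang and Yin [14]. Larsen, Starup and Steensgaard [8] used that extension for dynamic problems. The $\Omega(\log n)$ bound for dynamic trees [10] uses arbitrary cuts, whereas here only roots are removed. Westbrook and Tarjan [15] proved a bound of the same form as ours for set union with backtracking, in a pointer model.

Section 2 fixes notation. Section 3 gives the fast Find algorithm, and Section 4 proves the lower bound. Sections 5 and 6 present the randomized and the deterministic algorithm. Section 7 lists what remains open.

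## 2 Preliminaries

Logarithms are to base 2. Let $G=(V,E)$ be acyclic and without parallel arcs. We assume $m\ge n$; otherwise read $m+n$ for $m$. Let $B\subseteq V$ be the set of targets. A search may stop at the first surviving target, and deleted targets leave the graph, so we discard all arcs leaving targets.

We write $R(v)$ for the set of surviving targets reachable from $v$. A vertex is *live* if $R(v)\neq\emptyset$, and it *dies* when $R(v)$ becomes empty. A query at $v$ returns a member of $R(v)$ or reports that there is none. Our algorithms accept queries at all vertices.

An *adaptive* input may depend on earlier answers, though not on running times. Algorithms run on a RAM with $\Theta(\log n)$-bit words, and all times include preprocessing.

Fix an order on the arcs leaving each vertex. The *depth-first forest* consists of the live vertices. Its roots are the surviving targets, and the parent of any other vertex is the head of its first arc leading to a live vertex. The root above $v$ is the *depth-first answer*. It is what Han's algorithm returns when its search scans arcs in this order.

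For the analysis only, we extend the input by deleting all remaining targets. The *clock* $c(v)$ is the number of future deletions that, when they occur, remove the root above $v$. Clocks never increase, and $1\le c(v)\le |R(v)|$ for live $v$.

**Lemma 1:**

(a) The forest can be maintained in $O(m)$ total time, using $O(m)$ operations that remove a root or link a root to a vertex of another tree.

(b) If $z$ is an ancestor of $u$, the path from $u$ to $z$ stays unchanged until $z$ dies.

(c) If $z$ is an ancestor of $u$, then $c(z)\le c(u)$, and once $z$ has died the clock of $u$ has decreased by at least the present value of $c(z)$.

**Proof:** Build the initial forest in reverse topological order. When a root is removed, each of its children resumes scanning its arcs and links to the first head not yet removed. A child that runs out of arcs is removed in turn. Every arc is scanned once, and by acyclicity the removed vertices are exactly the dead ones. This proves (a).

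A vertex changes its parent only when that parent dies, and every vertex on the path to a live $z$ is live. This proves (b). Hence $u$ and $z$ share their root until $z$ dies, which proves (c). □

## 3 The Depth-First Forest and a Faster Find Algorithm

Queries at dead vertices take constant time by Lemma 1, so we ignore them. In this section we are given $K\ge16$ such that $|R(v)|\le K$ whenever $v$ is queried. Let $x$ be the least power of two with $K<2^x$, so $x=\Theta(\log K)$.

The *path* of a query is the forest path from the queried vertex to its root. Clocks along this path are nonincreasing and lie between $1$ and $K$. An *$\ell$-pair* is a pair $(u,z)$ such that $z$ lies exactly $\ell$ arcs above $u$ on the path of some query. By Lemma 1(b) the pair determines the path between its ends.

Let $P_\ell$ be the number of distinct $\ell$-pairs over the whole input. We need two bounds on $P_\ell$, one for large $\ell$ and one for small $\ell$.

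**Lemma 2:** For every $\lambda\ge2$, $\;P_\ell\le n(1+\lambda\ln K)+\ell q\log_\lambda K$.

**Proof:** Call $(u,z)$ *steep* if $c(z)<c(u)/\lambda$ at its first appearance. On one path, the $\ell$-pairs whose starting positions are congruent modulo $\ell$ follow one another end to end. At most $\log_\lambda K$ of them can lower the clock by a factor exceeding $\lambda$. So there are at most $\ell q\log_\lambda K$ steep pairs.

Now fix $u$ and list its other $\ell$-pairs in order of first appearance. By Lemma 1(b), the upper end of each pair dies before the next pair appears. By Lemma 1(c), $c(u)$ is multiplied by at most $1-1/\lambda$ in between. Hence the list has at most $1+\lambda\ln K$ members. □

**Lemma 3:** $P_\ell=O(\ell(m\log x+qx))$.

**Proof:** A query *visits* each vertex $w$ on its path. The *scale* of the visit is $\lfloor\log c(w)\rfloor\in\{0,\dots,x-1\}$. Scales are nonincreasing along a path, and also over successive visits to one vertex.

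Each visit has an *entry arc* and, except at the root, an *exit arc*. For the first vertex of a path, the entry arc is a dummy arc private to that query.

*Step 1: entries against exits.* Let $J$ be an interval of scales. Let $\mathrm{in}_J(w)$ and $\mathrm{out}_J(w)$ count the distinct entry and exit arcs of the visits to $w$ with scale in $J$. Summing over the vertices that have such a visit, put
$$Y_J=\sum_w(\mathrm{in}_J(w)-1),\qquad X_J=\sum_w\max(\mathrm{out}_J(w)-1,0).$$

The visits of one query with scale in $J$ are consecutive. Each of them but the first is entered by the exit arc of another. Hence $\sum_w \mathrm{in}_J(w)\le q+\sum_w\mathrm{out}_J(w)$, and so $Y_J\le q+X_J$.

The visits to one vertex with scale in $J$ are also consecutive, and a vertex never returns to an earlier exit arc. Therefore $\sum_J X_J\le m$ for any partition of the scales into intervals. The $2x-1$ dyadic intervals of scales form $1+\log x$ partitions, so
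$$\sum_{J\text{ dyadic}}Y_J\le 2xq+(1+\log x)m. \tag{1}$$

*Step 2: marks.* A visit is a *turn* if it is the first visit to its vertex, or if its entry arc differs from that of the previous visit to that vertex. We *mark* $(\sigma,e)$ if $e$ is the entry arc of a turn of scale $\sigma$.

Consider a vertex $w$ visited at scale $\sigma$. If $\mathrm{in}_{\{\sigma\}}(w)\ge2$, it receives at most $2(\mathrm{in}_{\{\sigma\}}(w)-1)$ marks of this scale. Otherwise it receives at most one, and only if its first visit of scale $\sigma$ is a turn.

Such a turn is either the first visit to $w$, or it follows a visit of some scale $\sigma'>\sigma$. In the latter case let $J$ be the smallest dyadic interval containing $\sigma$ and $\sigma'$. Then $\mathrm{in}_J(w)\ge2$. Each $(w,J)$ arises at most once, because the scales of the visits to $w$ cross the middle of $J$ at most once.

So there are at most $n+2\sum_{J\text{ dyadic}} Y_J$ marks. By (1) this is $O(m\log x+qx)$.

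*Step 3: every new pair contains a turn.* Let $u=u_0,u_1,\dots,u_\ell=z$ be the path of an $\ell$-pair at its first appearance. We claim that one of the visits to $u_1,\dots,u_\ell$ is a turn.

Suppose not, and let $Q_i$ be the last earlier query to visit $u_i$, for $1\le i\le\ell$. It entered $u_i$ from $u_{i-1}$. Since $Q_{i+1}$ visited $u_i$, the query $Q_i$ is no earlier than $Q_{i+1}$. The arc $(u_i,u_{i+1})$ has been in the forest ever since $Q_{i+1}$, so $Q_i$ visited $u_{i+1}$. Hence $Q_i=Q_{i+1}$. One earlier query therefore contained the whole path, a contradiction.

*Step 4: counting.* The scale drops at most $x$ times on each query path. So at most $\ell xq$ pairs have ends of different scales at their first appearance.

Any other pair first appears at a single scale $\sigma$. By Step 3 its path has an arc $e$ with $(\sigma,e)$ marked. Take the first such arc, and let $j<\ell$ be the number of arcs before it. We show that $(\sigma,e,j)$ determines the pair.

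At each vertex, every entry arc used at scale $\sigma$ is marked, except possibly the first one used. So the $j$ unmarked arcs can be traced backwards from $e$ in only one way. This determines $u$.

Also, a vertex has at most one exit arc that is ever traversed with both ends at scale $\sigma$. Indeed, once the head of such an arc dies, the clock of its tail is below $2^{\sigma+1}-2^\sigma=2^\sigma$ by Lemma 1(c). So $u$ and $\sigma$ determine $z$.

The number of these pairs is thus at most $\ell$ times the number of marks. □

We now describe the algorithm. Every non-target vertex draws an independent height $h(v)\in\{0,\dots,x\}$ with $\Pr[h(v)\ge i]=2^{-i}$. Targets have height $x+1$. A non-target $u$ has pointers $p_1(u),\dots,p_{h(u)}(u)$, and if $h(u)=x$ it also has a *root pointer*. All pointers are initially undefined. Deletions update the forest by Lemma 1 and touch none of these pointers.

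For $i\le h(u)$, the procedure Jump$(u,i)$ returns the nearest proper ancestor of $u$ of height at least $i$:

1. If $i=0$, return the parent of $u$.
2. If $p_i(u)$ points to a live vertex, return that vertex.
3. Otherwise *repair* the pointer. Starting from $w=u$, repeat $w\leftarrow$ Jump$(w,i-1)$ until $h(w)\ge i$. Store $w$ in $p_i(u)$ and return it.

Find$(v)$ repeats the following until $v$ is a target. If $v$ has a root pointer to a surviving target, move there. Otherwise set $v\leftarrow$ Jump$(v,h(v))$. At the end, store the answer in the root pointers of all vertices of height $x$ met in this loop.

By Lemma 1(b), a pointer to a live vertex is still correct. Find therefore always returns the depth-first answer. Even if the promise about $K$ fails, one query calls Jump at most once for each $(u,i)$ and takes $O(nx)$ time.

**Theorem 1:** Suppose $K\ge16$ is given and every queried vertex reaches at most $K$ surviving targets. Then the depth-first answers can be returned in expected total time $O(m(\log\log K)^2+q\log K\log\log K)$, even for adaptive inputs.

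**Proof:** The answers do not depend on the heights. We may therefore fix the input and take expectations over the heights. Every call of Jump is made by the loop of Find or by a repair.

For $i<x$, the loop meets just those vertices of height $i$ that precede the first higher vertex on the path. Their expected number is at most 1. Each step at height $x$, except possibly the last, gives a root pointer a new value. A root pointer takes at most $K$ values, so these steps total at most $nK2^{-x}\le n$ in expectation. The loops therefore cost $O(n+qx)$.

A repair that sets $p_i(u)=z$ makes one call, plus one for each vertex of height $i-1$ strictly between $u$ and $z$. If $z$ is a target, then $u$ is the last non-target of height at least $i$ on the path. There is at most one such repair per query and per $i$, and its expected cost is $O(1)$. These repairs cost $O(qx)$.

If $z$ is not a target, the repair with these values of $u,z,i$ occurs at most once, since $p_i(u)$ is kept until $z$ dies. Moreover $(u,z)$ is an $\ell$-pair for some $\ell$, both ends have height at least $i$, and all $\ell-1$ inner vertices are lower. With $\tau=\ell2^{-i}$, the expected number of calls charged to $(u,z,i)$ is at most
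$$4^{-i}\left[(1-2^{-i})^{\ell-1}+(\ell-1)2^{-i}(1-2^{-i})^{\ell-2}\right]\le 4\ell^{-2}\tau^2(1+\tau)e^{-\tau}.$$

We have $\tau^2(1+\tau)e^{-\tau}=O(\min(\tau,1/\tau))$. The values of $\tau$ form a doubling sequence starting at $\ell2^{-x}$. Summing over $i$ and over all pairs gives
$$O\Big(\sum_{\ell\ge1}P_\ell\,\ell^{-2}\min(1,2^x/\ell)\Big).$$

By Lemma 3, the terms with $\ell\le x^2$ contribute $O((m\log x+qx)\log x)$. For $\ell>x^2$ apply Lemma 2 with $\lambda=\sqrt\ell$. Those terms contribute
$$O\Big(\sum_{\ell>x^2}\frac{nx}{\ell^{3/2}}+\sum_{\ell>x^2}\frac{qx\min(1,2^x/\ell)}{\ell\log\ell}\Big)=O(n+qx\log x).$$
Adding the $O(m)$ time of Lemma 1 completes the proof. □

With $K=n$ no promise is needed, and the time is $O(m(\log\log n)^2+q\log n\log\log n)$. We show next that this query term is optimal up to a factor $(\log\log n)^2$.

## 4 A Lower Bound for Han's Framework

We use the cell-probe model with cells and addresses of $\omega=\Theta(\log n)$ bits. The graph initially occupies $O(m)$ cells, and all state is kept in memory between operations. We count all probes, including those of preprocessing. A zero-error randomized algorithm is a distribution over correct deterministic ones.

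Fix an integer $a\ge0$. For large $d$ put $r=d^{2a+8}$ and $N=r^d$. The *butterfly* has vertices $(j,\mu)$ with $0\le j\le d$ and $\mu\in\{0,\dots,r-1\}^d$. For $j<d$, the vertex $(j,\mu)$ has $r$ arcs. Arc number $\gamma$ leads to $(j+1,\mu')$, where $\mu'$ is $\mu$ with digit $j+1$ set to $\gamma$. There is exactly one path from each $(0,\alpha)$ to each $(d,\beta)$.

Give each butterfly arc $e$ a bit $\xi_e$. The graph $G_\xi$ has two copies $(j,\mu,\zeta)$, $\zeta\in\{0,1\}$, of each butterfly vertex. An arc $e$ leads from copy $\zeta$ of its tail to copy $\zeta\oplus\xi_e$ of its head. Arcs are ordered by $\gamma$, and the targets are the vertices with $j=d$. Thus
$$n=2N(d+1),\qquad m=2Nrd=n\log^{O(1)}n,\qquad d=\Theta(\log n/\log\log n).$$
For large $d$, both $\omega$ and $\log n$ are at most $d^2$. We may assume $2^\omega\ge N$.

The input has one *round* for each string $\beta$, in lexicographic order. Round $\beta$ makes some queries of the form $(0,\alpha,0)$ and then deletes $(d,\beta,0)$ and $(d,\beta,1)$.

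During its queries, $(j,\mu,\zeta)$ is live exactly when the first $j$ digits of $\mu$ are lexicographically at least those of $\beta$. So the depth-first answer follows the butterfly path from $\alpha$ to $\beta$. Its last coordinate is the parity of $\xi$ along that path.

**Theorem 2:** For every fixed $a$ and every $q$ with $m\le q\le m\log^an$, any zero-error algorithm that returns depth-first answers on the graphs $G_\xi$ makes $\Omega(q\log n/\log\log n)$ expected probes on some oblivious input with $q$ queries. This holds even if the deletion order is known in advance.

**Proof:** At the cost of a constant factor assume $q=kN$ for an integer $k$. Choose $\xi$ uniformly, and let each round make $k$ queries with independent uniform $\alpha$. Suppose the expected number of probes is at most $tq$, where $t$ is an integer and $1\le t\le d$. Fix the algorithm's coins so that this still holds. We show that $t=\Omega(d)$.

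*Snapshots.* Choose $\kappa$ uniformly from $\{1,\dots,k\}$. Let $M_\beta$ be the memory just before query number $\kappa$ of round $\beta$. Let $\mathrm{cost}(\alpha,\beta)$ be the number of probes that the query $(0,\alpha,0)$ would make from $M_\beta$. Put
$$Z=\frac1N\sum_{\alpha,\beta}\mathrm{cost}(\alpha,\beta).$$
The actual query at that moment is uniform and independent of $M_\beta$. Hence $\mathbf{E}Z\le tq/k=tN$.

*Records.* A *record* consists of an interval of addresses, an interval of rounds and a cell value. It takes at most $5\omega$ bits.

If the run makes $W$ probes, all the snapshots are described by $O(m+W)$ records. Use one for each period during which an input cell or a written cell is constant, and one for each maximal interval of the remaining, blank addresses. Call these the *true records*.

Put $s=8tN$, and let $\mathcal C$ be any list of $s$ records. To simulate the query $(0,\alpha,0)$ in round $\beta$, take the initial content of each probed cell from the first record of $\mathcal C$ that covers it in that round. If the simulation ends and outputs a target, we say that $\mathcal C$ *settles* $(\alpha,\beta)$. The last coordinate of the output then asserts a linear equation on $\xi$ over $GF(2)$.

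These equations depend only on $\mathcal C$. If $\mathcal C$ consists of true records, then $\xi$ satisfies them.

Call $\xi$ *typical* if it satisfies no such system of rank greater than $5\omega s+2$. There are at most $2^{5\omega s}$ lists, so $\xi$ is typical with probability at least $7/8$. By Markov's inequality we can fix an outcome in which $\xi$ is typical, $W\le4tq$ and $Z\le4tN$. There are then $D=O(tq)$ true records.

Let $E(\mathcal C)$ be the set of butterfly arcs on the paths that $\mathcal C$ settles. Each equation involves $d$ arcs, and a basis of the equations involves every arc of $E(\mathcal C)$. For a list of true records we obtain
$$|E(\mathcal C)|\le d(5\omega s+2). \tag{2}$$

*A random routing.* The arcs between two consecutive layers form $N/r$ disjoint copies of $K_{r,r}$. Choose a uniform perfect matching in every copy, independently. This gives $N$ disjoint paths through the butterfly, one ending at each $\beta$.

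The start $\alpha$ of each path is uniform, so the expected total cost of these $N$ pairs is $Z\le s/2$. With probability at least $1/2$ the total cost is at most $s$. In that event some set of at most $s$ true records settles all $N$ pairs. Listing it with repetitions as $\mathcal C$, all $Nd$ chosen arcs lie in $E(\mathcal C)$.

Now fix one such list $\mathcal C$, and let $\delta_v$ count the arcs of $E(\mathcal C)$ leaving $v$. A copy of $K_{r,r}$ has at most $\prod_v\delta_v$ perfect matchings inside $E(\mathcal C)$, out of $r!\ge(r/e)^r$. By the inequality of arithmetic and geometric means and by (2), all chosen arcs lie in $E(\mathcal C)$ with probability at most
$$\Big(\frac{e\,|E(\mathcal C)|}{rNd}\Big)^{Nd}\le\big(O(\omega t/r)\big)^{Nd}\le r^{-Nd/2}.$$
The last step uses $\omega t\le d^3$ and $r\ge d^8$.

The number of sets of at most $s$ true records is at most $(e(D+s)/s)^s$. This is at most $r^{2s}$, because $D/s=O(q/N)=O(rd^{2a+1})$.

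Hence $1/2\le r^{2s-Nd/2}$. This gives $16tN\ge Nd/2-1$, so $t=\Omega(d)$. □

By Lemma 1(a), a structure for linking roots, removing roots and finding roots yields depth-first answers with $O(m)$ updates and $q$ Finds. Taking $a$ large enough and $q=\lfloor m\log^an\rfloor$ gives the following.

**Corollary:** In the model of this section, any zero-error structure that links and removes roots in polylogarithmic amortized time needs $\Omega(\log n/\log\log n)$ expected amortized time per Find.

In particular, Han's algorithm cannot be implemented in $O(\log\log n)$ time per Union-Split-Find operation.

## 5 Our Randomized Algorithm

We now use the freedom to choose the answer. Each query is sent to a sample in which its vertex reaches only a few targets. Geometric sampling of this kind is standard. What makes it useful here is that each additional copy of the structure of Theorem 1 costs very little.

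Let $y$ be an integer with $\log\log n\le y\le\log n$. Put $p=2^{-y}$ and $K=\lceil6\cdot2^y\ln n\rceil$, so that $\log K=O(y)$. Let $B_0=B$, and form $B_{i+1}$ by keeping each member of $B_i$ independently with probability $p$. The expected number of nonempty samples is $O((\log n)/y)$.

For each nonempty $B_i$ we keep the structure of Theorem 1, with target set $B_i$, parameter $K$ and fresh heights. A deletion is passed to every structure whose sample contains the target.

The *level* of a live vertex $v$ is the largest $i$ with $R(v)\cap B_i\ne\emptyset$. A query at $v$ is answered by the structure of its level. Levels only decrease. Each vertex therefore stores its last known level and, when queried, lowers it until it is live in that structure. This takes $O(q)$ time plus $O(n)$ per sample. The answers are always correct.

**Lemma 4:** For an oblivious input, with probability $1-O(n^{-3})$ every query at a vertex $v$ of level $i$ has $|R(v)\cap B_i|\le K$.

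**Proof:** The input determines at most $n(n+1)$ different sets $R(v)$, independently of the samples. Fix one such set $R$. The probability that $|R\cap B_i|>K$ and $R\cap B_{i+1}=\emptyset$ is at most
$$\Pr[R\cap B_i\neq\emptyset]\,(1-p)^K\le np^i\cdot n^{-6}.$$
Sum over $i$ and over the sets $R$. □

Condition on samples for which Lemma 4 holds. If $q_i$ queries go to level $i$, that structure takes $O(m\log^2y+q_iy\log y)$ expected time by Theorem 1. The $q_i$ sum to at most $q$.

For the remaining samples a query takes $O(n\log n)$ time, which adds only $O(q)$ to the expectation. We have proved:

**Theorem 3:** For oblivious inputs and every integer $y$ with $\log\log n\le y\le\log n$, the Reach problem has a Las Vegas solution with expected total time
$$O\Big(m\,\frac{\log n}{y}\log^2y+qy\log y\Big).$$
With $y=\lceil\sqrt{\log n\log\log n}\,\rceil$ this is $O((m+q)\sqrt{\log n}\,(\log\log n)^{3/2})$.

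## 6 Our Deterministic Algorithm

An adaptive input can delete sampled targets as soon as they are reported, so Lemma 4 fails for it. We give a second algorithm that stores a *witness* in $R(v)$ for every live non-target $v$. A query then just reads a table. The task is to spread the witnesses so that deletions force few replacements.

We use a deterministic *basic structure* that solves the Reach problem in $O((m+q)\log n)$ time. Han's structure [6] is one. Another is the forest of Lemma 1 stored in dynamic trees [13], which support link, cut and find-root in $O(\log n)$ amortized time.

Put $k=1+\lfloor\log n\rfloor$, $r=12k$ and $C=nr^2$. The algorithm has *stages* $1,2,\dots$, each with its own basic structure. A stage is built, on the surviving targets, when it is first needed.

Each live non-target vertex belongs to a stage and has an integer *weight*, which is set to $r$ whenever it enters a stage. Each target has a *load* in every stage, initially zero. When its load in a stage reaches at least $C$, the target becomes *full* in that stage and is deleted from that stage's basic structure.

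To *assign* a live vertex $v$, we query the basic structure of its stage:

1. If the answer is a target $b$, then $b$ becomes the witness of $v$. The weight of $v$ is added to the load of $b$ in this stage.
2. If there is no answer, $v$ enters the next stage and we repeat.

Initially all live non-targets enter stage 1 and are assigned.

When a target $b$ is deleted, we remove it from all basic structures and find the vertices that die, using Lemma 1. Each live vertex whose witness was $b$ replaces its weight $w$ by $\min(C,w+\lfloor w/r\rfloor)$ and is assigned again. Each target keeps a list of the vertices it witnesses.

As before, we analyze an input that eventually deletes all targets. Let $T_j$ be the set of targets that ever become full in stage $j$. Put $T_0=B$, and regard all targets as full in stage 0 from the start. Three facts follow from the description:

- Every load is less than $2C$.
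- A vertex keeps its witness until that witness is deleted.
- When $v$ enters stage $j+1$, every member of $R(v)$ is already full in stage $j$.

By the third fact, only members of $T_j$ receive load in stage $j+1$. In particular $T_{j+1}\subseteq T_j$.

**Lemma 5:** $|T_{i+4k}|\le|T_i|/2$ for every $i\geq 0$.

**Proof:** Let $M=|T_i|\ge1$, and call the deletion of a member of $T_i$ a *tick*. For $j\ge i$ and $b\in T_j$, let $L_j(b)$ count the ticks after $b$ becomes full in stage $j$, up to and including its own deletion. Put $g_j(b)=1+\lfloor\log L_j(b)\rfloor$, and put $g_j(b)=0$ for $b\notin T_j$. Then $0\le g_{j+1}(b)\le g_j(b)\le k$.

Fix $j\ge i$. Call $b\in T_{j+1}$ *slow* if $g_{j+1}(b)=g_j(b)$, and call this common value its *class*. We show that at most $M/4$ targets are slow.

First, in stage $j+1$ a vertex is assigned to at most one slow target of each class $g$. Suppose $v$ is assigned to $b$ and later to $b'$, both slow of class $g$. The target $b'$ was full in stage $j$ before $v$ entered stage $j+1$. After that entry, four events occur in this order:

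1. $b$ becomes full in stage $j+1$.
2. $b$ is deleted.
3. $b'$ becomes full in stage $j+1$.
4. $b'$ is deleted.

Therefore
$$L_j(b')\ge L_{j+1}(b)+L_{j+1}(b')\ge2^{g-1}+2^{g-1}=2^g,$$
which contradicts $g_j(b')=g$.

Next, let $W$ be the sum, over the vertices that enter stage $j+1$, of their largest weight in that stage. Each increase of a weight is at most $1/r$ times the load that the vertex had put on its deleted witness. The total load of stage $j+1$ is at most $2CM$. So
$$W\le nr+2CM/r\le3CM/r.$$

Every slow target has load at least $C$, and each vertex contributes to at most $k$ of them. Their number is therefore at most $kW/C\le3kM/r=M/4$.

Consequently, whenever $|T_{j+1}|>M/2$, more than $M/4$ targets have $g_{j+1}(b)<g_j(b)$. Since $\sum_bg_i(b)\le kM$, this cannot happen for all of $j=i,\dots,i+4k-1$. □

As $2^k>n$, Lemma 5 gives $T_{4k^2}=\emptyset$. A live vertex can leave a stage only if some target is full there. So there are at most $4k^2=O(\log^2n)$ stages.

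Within a stage, each reassignment multiplies the weight of a vertex by at least $1+1/(2r)$, until it reaches $C$. Each vertex thus has $O(r\log C)=O(\log^2n)$ assignments with weight below $C$. An assignment with weight $C$ makes its target full, so a stage has at most $n$ of those. Each vertex also makes at most one unsuccessful query per stage.

One stage therefore makes $O(n\log^2n)$ queries to its basic structure and takes $O(m\log n+n\log^3n)$ time. Summing over the stages gives:

**Theorem 4:** For every input, including adaptive ones, a deterministic algorithm maintains a surviving reachable target for every live vertex in $O(m\log^3n+n\log^5n)$ total time. Each query takes $O(1)$ worst-case time.

**Corollary:** When $q\ge m\log^3n+n\log^5n$, the Reach problem can be solved deterministically in optimal $O(q)$ time.

## 7 Conclusion

The logarithmic cost of the Reach problem comes largely from insisting on the depth-first answer. That answer requires $\Omega(\log n/\log\log n)$ time per query on some sparse graphs. An arbitrary answer takes $(\log n)^{1/2+o(1)}$ expected amortized time for oblivious inputs, and constant time for all inputs once $q\ge m\log^5n$.

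We claim no new bound for maximum flow. In Han's flow algorithm the deletions depend on the answers, so Theorem 3 does not apply to it. Whether a bound like Theorem 3 holds for adaptive inputs with $q=m$ is open. We also have no superlinear lower bound when any answer is allowed, so $O(m+q)$ time remains possible.
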